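\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\NAND}{NAND}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{conjecture}[definition]{Conjecture}

\begin{document}

\title{On the universality of the Demyanov converter for finite exhausters in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we show that the Demyanov converter, acting on finite families of convex polygons in the plane, contains a copy of every finite dynamical system.

The converter exchanges upper and lower exhausters of a function. Demyanov and Ryabova conjectured that its iterates always end in a cycle of length at most two. Roshchina found a cycle of length four, which led to the problem of characterising the families that do reach a two-cycle.

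We prove that every positive integer $\ell$ is the cycle length of a planar family with $O(1+\log \ell)$ vertices, and that recognising the planar families which reach a cycle of length at most two is PSPACE-complete. The examples survive small perturbations of their vertices, and each of them is an exhauster of the median of three linear functions.
\end{abstract}

\section*{Introduction}

Exhausters describe a nonconvex directional derivative by a family of convex sets, in the way that the subdifferential describes a convex one by a single set. They go back to Demyanov \cite{Demyanov}. Families $E^*$ and $E_*$ of compact convex sets are an upper and a lower exhauster of a positively homogeneous function $h:\mathbb{R}^n\to\mathbb{R}$ if
$$h(d)=\inf_{P\in E^*}\max_{v\in P}\langle v,d\rangle=\sup_{P\in E_*}\min_{v\in P}\langle v,d\rangle .$$
The first representation is used to test for a minimum and the second to test for a maximum. The Demyanov converter \cite{DemyanovNewTools} produces either one from the other, and it sends finite families of polytopes to finite families of polytopes.

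A function has many exhausters, and one may hope that repeated conversion selects a stable dual pair among them. This is the conjecture of Demyanov and Ryabova \cite{DemyanovRyabova}: for a finite family of polytopes, the iterates end in a cycle of length at most two. Sang \cite{Sang} proved it for affinely independent vertices, and showed that the problem depends only on the orderings that directions induce on the vertex set. Daniilidis and Petitjean \cite{DaniilidisPetitjean} proved it on the line, and for vertices in convex position when the family contains all polytopes with its least number of vertices. Roshchina \cite{Roshchina} then disproved it by a planar family with a cycle of length four. The problem of characterising the families that reach a two-cycle was posed in \cite[Section~7]{VADU}. To our knowledge, the literature contains no cycle lengths other than $1$, $2$ and $4$, and it leaves open whether some larger bound, or a general position hypothesis, would repair the conjecture.

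We show that neither repair is possible, because the converter is universal already in the plane. Every map of a finite set into itself is conjugate to a restriction of the converter (Theorem~\ref{thm:embedding}). Every positive integer $\ell$, odd or even, is the cycle length of a family with $O(1+\log\ell)$ vertices, and a family that does stabilise may need exponentially many steps to do so (Theorem~\ref{thm:periods}). These examples persist when the vertices are perturbed. Finally, deciding whether a planar family reaches a cycle of length at most two is PSPACE-complete (Theorem~\ref{thm:pspace}). So, unless $\mathrm{NP}=\mathrm{PSPACE}$, the characterisation sought in \cite{VADU} cannot be given by short, efficiently checkable certificates. The represented function is very simple throughout: it is the median of three linear functions.

After recalling the definitions, we will study families built on the sides of a triangle, for which the converter has an explicit formula. We will then place three small clusters of vertices inside the triangle, so that three conversions perform one update of a given Boolean network. In the last section we will deduce the three theorems.

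\section*{Preliminaries}

All families are finite and nonempty, and points and segments count as polygons.

\begin{definition}
For a polytope $P$, a family $\Omega$ of polytopes in $\mathbb{R}^n$ and a direction $d\neq0$, let
$$P_d:=\Argmax_{x\in P}\langle x,d\rangle,\qquad \Omega(d):=\Conv\Big(\bigcup_{P\in\Omega}P_d\Big).$$
The \emph{converter} is the map $F(\Omega):=\{\Omega(d)\mid d\neq 0\}$.
\end{definition}

We may regard a direction as a nonconstant affine function, taken up to a positive factor and an additive constant. In particular, $F$ commutes with affine isomorphisms. Write $\Omega_{t+1}=F(\Omega_t)$. Since $F$ creates no new vertices, this sequence is eventually periodic. Its least eventual period is the \emph{cycle length} $L(\Omega_0)$.

\begin{conjecture}[\cite{DemyanovRyabova}, disproved in \cite{Roshchina}]
Every family $\Omega_0$ satisfies $L(\Omega_0)\le2$.
\end{conjecture}

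Counting directions as in \cite{Sang} gives the upper bounds against which our results should be read.

\begin{lemma}\label{lem:upper}
A planar family with $N$ vertices in total satisfies $L(\Omega_0)\le 2^{2N^3}$. If the vertices are rational, one can decide in polynomial space whether $L(\Omega_0)\le2$.
\end{lemma}
\begin{proof}
At most $N(N-1)$ unit directions are orthogonal to a difference of two distinct vertices. They cut the circle into arcs on which the ordering of the vertices is constant. Hence each $\Omega_t$ with $t\ge1$ is described by a list of $2N^2$ subsets of the vertex set, and is computed from $\Omega_{t-1}$ in polynomial time. There are $K=2^{2N^3}$ such lists, so $L(\Omega_0)\le K$ and $\Omega_K$ lies on the cycle. It remains to iterate $F$ with a binary counter and compare $\Omega_K$ with $\Omega_{K+2}$.
\end{proof}

\section*{Families anchored on a triangle}

This section computes the converter on a class of families that it preserves. Fix $\sigma>0$ and work in the plane
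$$\Pi=\{x\in\mathbb{R}^3\mid x_0+x_1+x_2=\sigma\}.$$
Let $\Delta\subset\Pi$ be the triangle of points with nonnegative coordinates, and let $A_i$ be its vertex with $x_i=\sigma$. Indices of coordinates are read modulo $3$, and in this section $\{i,j,k\}=\{0,1,2\}$. Let $V$ be a finite set in the interior of $\Delta$ which is in \emph{general position}, meaning that no three points of $V\cup\{A_0,A_1,A_2\}$ are collinear.

\begin{definition}
A \emph{cap of type $i$} is a polygon $\Conv(\{A_j,A_k\}\cup S)$ with $S\subseteq V$. A family is \emph{anchored} if the three sides of $\Delta$ belong to it and each of its members is a cap or $\Delta$.
\end{definition}

Every member of an anchored family contains a side, and the sides are members. Hence, for every direction $d$, both $\min_P\max_{P}d$ and $\max_P\min_{P}d$ equal the median of $d(A_0),d(A_1),d(A_2)$. An anchored family is therefore both an upper and a lower exhauster of this median.

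For $\lambda>0$ and $v\in V$, put
$$d_{ij}^\lambda:=x_i-\lambda x_j,\qquad \tau_{ij}(v):=\frac{x_i(v)}{x_j(v)}.$$

\begin{definition}
Let $\Omega$ be anchored. The \emph{reach} $\rho_{ij}(v)$ of $v\in V$ is the largest $\lambda>0$ such that $v$ maximises $d_{ij}^\lambda$ on some member of $\Omega$. If there is no such $\lambda$, then $\rho_{ij}(v)=0$. The reach is \emph{full} if $\rho_{ij}(v)=\tau_{ij}(v)$.
\end{definition}

Only caps of type $i$ contribute to $\rho_{ij}$, since the other members contain $A_i$, which is the unique maximiser of $d_{ij}^\lambda$ on $\Delta$. A cap of type $i$ contains $A_k$, where $d^\lambda_{ij}$ vanishes. So the reach is well defined and $\rho_{ij}(v)\le\tau_{ij}(v)$. By general position, a point of $V$ that maximises a direction on a cap is a vertex of that cap.

\begin{lemma}\label{lem:formula}
If $\Omega$ is anchored, then $\Omega(d_{ij}^\lambda)$ is the following cap of type $j$:
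$$Q_{ij}(\lambda):=\Conv\big(\{A_i,A_k\}\cup\{v\in V\mid \rho_{ij}(v)\ge\lambda\}\big).$$
The family $F(\Omega)$ consists of $\Delta$ and all the caps $Q_{ij}(\lambda)$, and it is anchored.
\end{lemma}
\begin{proof}
Write $d^\lambda=d^\lambda_{ij}$. Each vertex of a supporting face in this direction is $A_i$, $A_k$, or a point of $V$ with reach at least $\lambda$. Thus $\Omega(d^\lambda)\subseteq Q_{ij}(\lambda)$.

For the other inclusion, the sides of $\Delta$ give $A_i,A_k\in\Omega(d^\lambda)$. Let $\mu=\rho_{ij}(v)\ge\lambda$, and let $v$ maximise $d^\mu$ on $P\in\Omega$. Choose a maximiser $w$ of $d^\lambda$ on $P$, so that $w\in\Omega(d^\lambda)$. If $d^\lambda(v)=d^\lambda(w)$, then $v\in\Omega(d^\lambda)$ too. Otherwise
$$\lambda\big(x_j(w)-x_j(v)\big)<x_i(w)-x_i(v)\le\mu\big(x_j(w)-x_j(v)\big).$$
This forces $x_j(w)>x_j(v)$ and $x_i(w)>x_i(v)$, and hence $x_k(w)<x_k(v)$. Put $c=x_j(v)/x_j(w)\in(0,1)$. The vector $v-cw$ has $j$th coordinate zero and $k$th coordinate positive. Its $i$th coordinate is
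$$d^\mu(v)-c\,d^\mu(w)\ge(1-c)\,d^\mu(v)\ge0 .$$
Therefore $v=cw+(1-c)w'$ with $w'\in[A_i,A_k]$, and again $v\in\Omega(d^\lambda)$.

Every direction on $\Pi$ is a linear combination of $x_0,x_1,x_2$. Subtracting the median coefficient from all three coefficients shows that it is equivalent to some $d_{ij}^\lambda$, $x_i$ or $-x_j$. The sides give $\Omega(x_i)=\Delta$. Every member meets $[A_i,A_k]$, so $\Omega(-x_j)=[A_i,A_k]$, which is $Q_{ij}(\lambda)$ for large $\lambda$. This proves the last claim.
\end{proof}

We write $\rho'_{ij}$ for the reaches in $F(\Omega)$. The next lemma comes from reversing the direction, a device also used in \cite[Proposition~3.4]{DaniilidisPetitjean}.

\begin{lemma}\label{lem:full}
If $\rho_{ij}(v)$ is full, then $\rho'_{ji}(v)$ is full.
\end{lemma}
\begin{proof}
Let $\lambda=\tau_{ij}(v)$. The cap $Q_{ij}(\lambda)$ contains $v$. The function $d^\lambda_{ij}$ is nonnegative on this cap and vanishes at $v$. So $v$ maximises $d_{ji}^{1/\lambda}=-d_{ij}^\lambda/\lambda$ on the cap, and $1/\lambda=\tau_{ji}(v)$.
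\end{proof}

\section*{Encoding a Boolean network in an anchored family}

The goal of this section is Theorem~\ref{thm:simulation}, which says that the converter can follow any recurrence of the following kind.

\begin{definition}
A \emph{network} is a directed graph with nodes $1,\dots,\nu$ and arc set $E$, loops allowed, in which every node has an incoming arc. Its \emph{update map} $f:\{0,1\}^\nu\to\{0,1\}^\nu$ is
$$f(y)(b)=\NAND\{y(a)\mid (a,b)\in E\}=\bigvee_{(a,b)\in E}\neg y(a).$$
A \emph{trajectory} is a sequence $(y_t)_{t\ge0}$ with $y_{t+3}=f(y_t)$ for all $t$.
\end{definition}

The set $V$ will consist of three clusters, or \emph{layers}, $V_0,V_1,V_2$. A point $v\in V_k$ will have at most one reach that changes with time, namely $\rho_{k+1,k+2}(v)$, and this reach will store a bit. Its next value is decided by the points of $V_{k-1}$ that accompany $v$ in the cap $Q_{k,k+1}(\tau_{k,k+1}(v))$. By Lemma~\ref{lem:formula}, their presence depends on the bits that they store.

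\subsection*{The vertex set}

Fix a network. Each layer $V_k$ contains a \emph{signal point} and a \emph{floor point} for every arc, and one further point $\gamma_k$, its \emph{guard}. Put $W_k=V_k\setminus\{\gamma_k\}$.

We divide $W_k$ into \emph{blocks}. In layers $1$ and $2$, a block consists of the two points of one arc. In layer $0$, a block consists of the points of all arcs entering one node. A point of $W_k$ that belongs to the arc $(a,b)$ has a \emph{parent block} in layer $k-1$. For $k=0$ and $k=2$ this is the block of the same arc. For $k=1$ it is the block of the arcs entering $a$. Every block contains a floor point.

Let $M=4\nu$ and $\kappa=300\nu^2$. To the block containing the points of the arc $(a,b)$ we attach two multiples of $10$:
$$
\begin{array}{c|c|c}
\text{layer} & T & R\\ \hline
0 & 20b & -20\kappa b\\
1 & 10(Ma-3b) & -20(Ma-b)\\
2 & 10(Ma-b) & -10\kappa(Ma-3b)
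\end{array}
$$
For a point of $W_k$, let $T,R$ be the numbers of its own block and $T^-,R^-$ those of its parent block. We assign to every point integers $p,q,r$ by
$$
(q,r)=\begin{cases}
(R^-+T+1,\ R+2)&\text{for a signal point,}\\
(R^-+T+4,\ R)&\text{for a floor point,}\\
(-\kappa^2,\ -\kappa^2)&\text{for a guard,}
\end{cases}
\qquad p=-q-r .
$$

\begin{lemma}\label{lem:numbers}
The following hold in each layer.
\begin{itemize}
\item[(1)] Distinct blocks have distinct values of $T$, and the block with the larger $T$ has the smaller $R$. Also $0<T<\kappa$.
\item[(2)] Distinct points have distinct values of $p$, and the point with the larger $p$ has the smaller $q$. The guard has a smaller $r$ than any other point.
\item[(3)] Every point other than the guard satisfies $|p/\kappa-T^-|<1/5$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar q=R^-+T$ and $\bar p=-\bar q-R$. A signal point has $(p,q)=(\bar p-3,\bar q+1)$, and a floor point has $(p,q)=(\bar p-4,\bar q+4)$. For the arc $(a,b)$ we compute
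$$
\begin{array}{c|c|c|c}
\text{layer} & \bar p/10 & \bar q/10 & (\bar p-\kappa T^-)/10\\ \hline
0 & \kappa Ma-(\kappa+2)b & -\kappa Ma+(3\kappa+2)b & -2b\\
1 & (2\kappa+M)a+b & -(2\kappa-M)a-3b & Ma+b\\
2 & (\kappa+1)Ma-(3\kappa+1)b & -Ma+b & Ma-b
\end{array}
$$
The last column gives $|p-\kappa T^-|\le 54\nu^2<\kappa/5$, which is (3).

In each expression for $\bar p$ and $\bar q$, and for $T$ and $R$ in layers $1$ and $2$, the coefficient of $a$ exceeds $\nu$ times that of $b$ in absolute value. These expressions therefore order the arcs lexicographically.

Statement (1) is clear in layer $0$. In layers $1$ and $2$, list the arcs by increasing $a$ and then by decreasing $b$. Along this list $T$ strictly increases and $R$ strictly decreases. In all layers $0<T\le40\nu^2$.

For (2), use the same list in layers $0$ and $2$, and in layer $1$ list the arcs by increasing $a$ and then by increasing $b$. At each step $\bar p$ increases and $\bar q$ decreases, both by at least $10$. Within one arc, the signal point has the larger $p$ and the smaller $q$. Finally, $|p|,|q|,|r|<\kappa^2$ on $W_k$, while the guard has $(p,q,r)=(2\kappa^2,-\kappa^2,-\kappa^2)$.
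\end{proof}

We now place the points. Take $\sigma=3\kappa^2+1$, and introduce the coordinates
$$z_k=(\kappa+1)x_k-(\kappa-1)x_{k+1},\qquad k=0,1,2.$$
This change of coordinates has determinant $6\kappa^2+2$, and $\Pi$ becomes the plane $z_0+z_1+z_2=2\sigma$. Given $\varepsilon>0$, the \emph{nominal position} of $v\in V_k$ is
\begin{equation}\label{eq:position}
(z_k,z_{k+1},z_{k+2})=(\varepsilon p_v,\ \sigma+\varepsilon q_v,\ \sigma+\varepsilon r_v).
\end{equation}
For $\varepsilon=0$ this is the point
\begin{equation}\label{eq:centre}
(x_k,x_{k+1},x_{k+2})=(\kappa^2-\kappa,\ \kappa^2+\kappa,\ \kappa^2+1).
\end{equation}
A placement of $V$ in $\Pi$ is \emph{admissible} if it is in general position and each $x$-coordinate of each point differs from its nominal value by less than $\varepsilon^2$. The admissible placements form a nonempty open set.

The values of $\lambda$ that matter are close to $(\kappa-1)/(\kappa+1)$. We magnify them by the increasing function
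$$\theta(\lambda)=\frac{(\kappa+1)^2}{\varepsilon}\Big(\lambda-\frac{\kappa-1}{\kappa+1}\Big),$$
which satisfies
\begin{equation}\label{eq:direction}
(\kappa+1)\,d^\lambda_{k,k+1}=z_k-\frac{\varepsilon\,\theta(\lambda)}{\kappa+1}\,x_{k+1}.
\end{equation}

\begin{lemma}\label{lem:estimates}
There is an absolute constant $C\in\mathbb{N}$ such that, for $\varepsilon=(2\nu)^{-C}$, every admissible placement lies in the interior of $\Delta$ and has the following properties. Here $w\in V_{k-1}$, $v\in V_k$, $u\in V_{k+1}$ and $d^\lambda=d^\lambda_{k+1,k+2}$.
\begin{itemize}
\item[(1)] For all $\lambda>0$ we have $d^\lambda(u)<d^\lambda(v)$ and $d^\lambda_{k+2,k+1}(u)>d^\lambda_{k+2,k+1}(v)$.
\item[(2)] We have $\tau_{k,k+2}(u)>\tau_{k,k+2}(v)$, and both $\tau_{k+1,k+2}(v)$ and $\tau_{k+1,k+2}(w)$ exceed $1$.
\item[(3)] We have $|\theta(\tau_{k,k+1}(v))-p_v/\kappa|<1/(2\kappa)$.
\item[(4)] There is $\lambda(v,w)\in(0,1)$ such that $d^\lambda(v)-d^\lambda(w)$ has the sign of $\lambda(v,w)-\lambda$. It satisfies $|\theta(\lambda(v,w))-(q_v-r_w)|<1/4$.
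\item[(5)] If $v'\in V_k$ and $q_{v'}<q_v$, then $d^\lambda(v')<d^\lambda(v)$ at $\lambda=\lambda(v,w)$.
\end{itemize}
\end{lemma}
\begin{proof}
All constants implied by $O(\cdot)$ in this proof are bounded by a fixed polynomial in $\nu$, because $\kappa=300\nu^2$ and $|p|,|q|,|r|\le2\kappa^2$. By \eqref{eq:centre}, the coordinates $(x_k,x_{k+1},x_{k+2})$ of the three points are, up to $O(\varepsilon)$,
\begin{align*}
w&:\ (\kappa^2+\kappa,\ \kappa^2+1,\ \kappa^2-\kappa),\\
v&:\ (\kappa^2-\kappa,\ \kappa^2+\kappa,\ \kappa^2+1),\\
u&:\ (\kappa^2+1,\ \kappa^2-\kappa,\ \kappa^2+\kappa).
\end{align*}
Take $C$ so large that these errors are below $1/4$. Then all coordinates are positive, $x_{k+1}(u)<x_{k+1}(v)$ and $x_{k+2}(u)>x_{k+2}(v)$, which gives (1). The first inequality in (2) follows from $(\kappa^2+\frac34)^2>(\kappa^2+\frac14)^2-\kappa^2$, and the other two are read off directly. The first claim of (4) holds with
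$$\lambda(v,w)=\frac{x_{k+1}(v)-x_{k+1}(w)}{x_{k+2}(v)-x_{k+2}(w)},$$
whose numerator is within $1/2$ of $\kappa-1$ and whose denominator is within $1/2$ of $\kappa+1$.

By \eqref{eq:position} and \eqref{eq:direction},
\begin{align*}
\theta(\tau_{k,k+1}(v))&=\frac{(\kappa+1)\,z_k(v)}{\varepsilon\,x_{k+1}(v)}=\frac{p_v}{\kappa}+O(\varepsilon),\\
\theta(\lambda(v,w))&=\frac{(\kappa+1)\big(z_{k+1}(v)-z_{k+1}(w)\big)}{\varepsilon\big(x_{k+2}(v)-x_{k+2}(w)\big)}=q_v-r_w+O(\varepsilon).
\end{align*}
At $\lambda=\lambda(v,w)$ we have $\theta(\lambda)=O(1)$, and $x_{k+2}(v)-x_{k+2}(v')=O(\varepsilon)$, so
$$(\kappa+1)\big(d^\lambda(v)-d^\lambda(v')\big)=\varepsilon(q_v-q_{v'})+O(\varepsilon^2).$$
Since $q_v-q_{v'}\ge1$, statements (3), (4) and (5) follow once $C$ is large enough.
\end{proof}

From now on we fix this $\varepsilon$ and an admissible placement. Lemmas~\ref{lem:numbers}(3) and~\ref{lem:estimates}(3) give
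\begin{equation}\label{eq:threshold}
|\theta(\tau_{k,k+1}(v))-T^-|<\tfrac14\qquad\text{for }v\in W_k .
\end{equation}
Lemma~\ref{lem:estimates}(3) also shows that $\tau_{k,k+1}$ and $p$ order the points of $V_k$ in the same way.

\subsection*{States and their conversion}

A \emph{state} is a map $\beta:\{0,1,2\}\times E\to\{0,1\}$. We call $\beta(k,e)$ the \emph{bit} of both points of the arc $e$ in layer $k$. Define the next state $\Lambda(\beta)$ by the following rule: a point receives the bit $1$ exactly when all points of its parent block have the bit $0$ in $\beta$.

\begin{definition}\label{def:encode}
An anchored family \emph{encodes} the state $\beta$ if the following hold for every $k$.
\begin{itemize}
\item[(a)] The reaches $\rho_{k+1,k+2}(v)$ and $\rho_{k+2,k+1}(v)$ are full for all $v\in V\setminus W_k$.
\item[(b)] For $v\in W_k$ we have $\rho_{k+2,k+1}(v)=0$.
\item[(c)] For $v\in W_k$ we have $\rho_{k+1,k+2}(v)=\lambda(v,w)$ for a point $w$ in the parent block of $v$. This point is a signal point if the bit of $v$ is $0$, and a floor point if the bit of $v$ is $1$.
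\end{itemize}
We call $w$ the \emph{blocker} of $v$.
\end{definition}

The blocker is unique, since $\lambda(v,w)=\lambda(v,w')$ puts $v,w,w'$ on one line. Hence a family encodes at most one state. Write $\beta_v$ for the bit of $v\in W_k$. By Lemma~\ref{lem:estimates}(4), the number $\theta(\rho_{k+1,k+2}(v))$ differs by less than $1/4$ from
\begin{equation}\label{eq:levels}
T-1+2\beta_v\quad\text{for a signal point},\qquad T+2+2\beta_v\quad\text{for a floor point}.
\end{equation}

\begin{lemma}\label{lem:initial}
Every state is encoded by a family of $O(|E|)$ polygons with at most four vertices each.
\end{lemma}
\begin{proof}
A triangular cap of type $i$ with apex $v$ makes both reaches $\rho_{ij}(v)$, $j\ne i$, full. For $v\in V_k$ and $w\in V_{k-1}$, consider the cap
$$P(v,w)=\Conv\{A_k,A_{k+2},v,w\}$$
of type $k+1$. By Lemma~\ref{lem:estimates}(1), applied with $k-1$ in place of $k$, the point $w$ never maximises $d^\lambda_{k+1,k}$ on this cap, while $v$ does so for $\lambda\le\tau_{k+1,k}(v)$. By parts (2) and (4) of the same lemma, $v$ maximises $d^\lambda_{k+1,k+2}$ on it exactly for $\lambda\le\lambda(v,w)$, and $w$ does so exactly for $\lambda(v,w)\le\lambda\le\tau_{k+1,k+2}(w)$.

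Now take the three sides of $\Delta$ and the nine triangular caps whose apex is a guard. For every $k$ and every $v\in W_k$, choose a point $w$ of the kind required in (c), and add
$$\Conv\{A_{k+1},A_{k+2},v\},\qquad P(v,w),\qquad P(\gamma_{k+1},v).$$
The first of these makes $\rho_{k,k+1}(v)$ and $\rho_{k,k+2}(v)$ full, the second makes $\rho_{k+1,k}(v)$ full, and the third makes $\rho_{k+2,k}(v)$ full. This gives (a). Every cap of type $k+2$ with vertex $v$ has the form $P(u,v)$, which gives (b). The only cap of type $k+1$ with vertex $v$ is $P(v,w)$, which gives (c).
\end{proof}

\begin{proposition}\label{prop:step}
If $\Omega$ encodes $\beta$, then $F(\Omega)$ encodes $\Lambda(\beta)$. Moreover, every blocker in $F(\Omega)$ is a floor point or a signal point whose bit in $\beta$ is $1$.
\end{proposition}
\begin{proof}
The family $F(\Omega)$ is anchored by Lemma~\ref{lem:formula}, and it satisfies (a) by Lemma~\ref{lem:full}. The proof of (b) and (c) is the same in every layer, so let $v\in W_0$.

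\emph{Condition (b).} We show that every cap of type $2$ in $F(\Omega)$ with vertex $v$ contains $\gamma_1$. Such a cap is $Q_{02}(\lambda)$ with $\lambda\le\rho_{02}(v)$, or $Q_{12}(\lambda)$ with $\lambda\le\rho_{12}(v)$. In the first case, Lemma~\ref{lem:estimates}(2) gives
$$\rho_{02}(\gamma_1)=\tau_{02}(\gamma_1)>\tau_{02}(v)\ge\lambda .$$
In the second case, Lemma~\ref{lem:estimates}(3) and \eqref{eq:levels} give
$$\theta(\rho_{12}(\gamma_1))>2\kappa-1>T+5>\theta(\rho_{12}(v))\ge\theta(\lambda).$$
So the cap contains $\gamma_1$. By Lemma~\ref{lem:estimates}(1), $v$ maximises no $d_{21}^\mu$ on it. Thus $\rho'_{21}(v)=0$.

\emph{Condition (c).} Put $\tau=\tau_{01}(v)=\rho_{01}(v)$ and
$$S=\{w\in V_2\mid\rho_{01}(w)\ge\tau\}.$$
Let $T^-,R^-$ be the numbers of the parent block of $v$. Recall that all the numbers $T$ and $R$ are multiples of $10$. Comparing \eqref{eq:threshold} with \eqref{eq:levels}, we obtain the following description of $S$.
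\begin{itemize}
\item It contains no point of a block with $T<T^-$.
\item From the parent block it contains all floor points, which have $r=R^-$, and exactly the signal points with bit $1$, which have $r=R^-+2$.
\item Each of its other points is the guard or lies in a block with $T>T^-$. By Lemma~\ref{lem:numbers}, such a point has $r<R^-$.
\end{itemize}
Choose $w\in S$ minimising $\lambda(v,w)$. By Lemma~\ref{lem:estimates}(4), the integer $r_w$ is the largest value of $r$ on $S$. Hence $w$ lies in the parent block. It is a signal point with bit $1$ if that block has one, and a floor point otherwise. It remains to prove that $\rho'_{12}(v)=\lambda(v,w)$.

Since $\rho_{21}(v)=0$, no cap $Q_{21}(\lambda)$ has vertex $v$. Every cap of type $1$ in $F(\Omega)$ with vertex $v$ is therefore $Q_{01}(\lambda)$ with $\lambda\le\tau$, and so contains $w$. This gives $\rho'_{12}(v)\le\lambda(v,w)$.

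For the other inequality, let $d=d_{12}^{\lambda(v,w)}$. We compare $v$ with the other points that generate $Q_{01}(\tau)$.
\begin{itemize}
\item We have $d(A_2)<d(A_0)=0<d(v)$, because $\lambda(v,w)<1<\tau_{12}(v)$.
\item A generator $v'\in V_0\setminus\{v\}$ has $\tau_{01}(v')\ge\tau$. Hence $p_{v'}>p_v$, and $q_{v'}<q_v$ by Lemma~\ref{lem:numbers}(2). So $d(v')<d(v)$ by Lemma~\ref{lem:estimates}(5).
\item A generator $u\in V_1$ has $d(u)<d(v)$ by Lemma~\ref{lem:estimates}(1).
\item A generator $w'\in V_2$ lies in $S$, so $d(w')\le d(v)$ by the choice of $w$.
\end{itemize}
Thus $v$ maximises $d$ on $Q_{01}(\tau)$, and $\rho'_{12}(v)\ge\lambda(v,w)$.
\end{proof}

To obtain exact cycle lengths, we must also exclude oscillations that the state does not record.

\begin{lemma}\label{lem:determined}
If $\Omega$ and $\widetilde\Omega$ encode the same state, then $F(\Omega)=F(\widetilde\Omega)$.
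\end{lemma}
\begin{proof}
By Lemma~\ref{lem:formula}, it suffices to show that, for each pair $(i,j)$, the state determines which of the numbers $\rho_{ij}(v)$ vanish and how they are ordered, ties included. The reaches in (a) and (b) are fixed. The parent block of a point in layer $0$ or $2$ has just one signal point and one floor point, so in these layers the state also fixes the reaches in (c).

This leaves the positive numbers $\rho_{20}(v)$ with $v\in W_1$. Their images under $\theta$ are within $1/4$ of the integers \eqref{eq:levels}. These integers are determined by the state and are not multiples of $10$. They are pairwise distinct, because a block of layer $1$ has one point of each kind. For $u\in V_2$, the number $\theta(\rho_{20}(u))$ is within $1/4$ of a multiple of $10$, namely of $T^-$ or, for the guard, of $2\kappa$. Finally, by Lemma~\ref{lem:estimates}, the reach $\rho_{20}$ exceeds $1$ on $V_0\cup\{\gamma_1\}$ and is below $1$ on $W_1$. So every comparison is determined.
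\end{proof}

\begin{theorem}\label{thm:simulation}
Let $(y_t)$ be a trajectory of a network with arc set $E$. There is an anchored family $\Omega_0$ with $6|E|+6$ vertices, consisting of $O(|E|)$ polygons with at most four vertices each, with the following properties.
\begin{itemize}
\item[(1)] The family $\Omega_{t+1}$ is a function of $(y_t,y_{t+1},y_{t+2})$, and $y_{t+3}$ is a function of $\Omega_t$. Neither function depends on $t$. In particular, $L(\Omega_0)$ is the least eventual period of $(y_t)$.
\item[(2)] Property (1) persists under all sufficiently small perturbations of the vertices, where a vertex shared by several polygons moves as one point.
\item[(3)] An affine copy of $\Omega_0$ with vertices in $\mathbb{Z}^2$, and with coordinates bounded by a polynomial in $\nu$, can be computed in polynomial time from the network and $y_0,y_1,y_2$.
\end{itemize}
\end{theorem}
\begin{proof}
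For an arc $e=(a,b)$, put
\begin{equation}\label{eq:states}
\beta_t(0,e)=\neg y_t(a),\qquad \beta_t(2,e)=y_{t+1}(a),\qquad \beta_t(1,e)=\neg y_{t+2}(a).
\end{equation}
The disjunction of $\beta_t(0,e)$ over the arcs $e$ entering a node $b$ is $f(y_t)(b)=y_{t+3}(b)$. It follows that $\Lambda(\beta_t)=\beta_{t+1}$, and that $\beta_t$ determines $y_{t+3}$.

Let $\Omega_0$ be the family of Lemma~\ref{lem:initial} for the state $\beta_0$. By Proposition~\ref{prop:step}, $\Omega_t$ encodes $\beta_t$ for all $t$. Thus $\Omega_t$ determines $\beta_t$, and $\beta_t$ determines $\Omega_{t+1}$ by Lemma~\ref{lem:determined}. The sequences $(\Omega_t)$ and $(y_t)$ therefore have the same eventual periods, which proves (1).

A small perturbation of $A_0,A_1,A_2$ is undone by an affine map close to the identity. Since admissibility is an open condition, (2) follows.

For (3), let $N=6|E|+6$. Place the points one at a time, displacing each from its nominal position by
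$$\frac{\varepsilon^2}{2N^2}\,(m_0,\ m_1,\ -m_0-m_1),\qquad m_0,m_1\in\{0,\dots,N^2-1\}.$$
Fewer than $N^2$ lines join two of the points already placed, counting $A_0,A_1,A_2$. Each line contains at most $N^2$ of the $N^4$ candidates, so a search finds a candidate on none of them. The resulting placement is admissible, and its coordinates have the common denominator $2N^2(6\kappa^2+2)\varepsilon^{-2}$. Multiply by this number and discard the coordinate $x_2$.
\end{proof}

\begin{example}
Take one node with a loop, so that $y_{t+3}=\neg y_t$, $M=4$ and $\kappa=300$. The triples $(p,q,r)$ are
$$
\begin{array}{c|c|c|c}
\text{layer} & T & \text{signal point} & \text{floor point}\\ \hline
0 & 20 & (8977,-2979,-5998) & (8976,-2976,-6000)\\
1 & 10 & (6047,-5989,-58) & (6046,-5986,-60)\\
2 & 30 & (3027,-29,-2998) & (3026,-26,-3000)
\end{array}
$$
On the scale $\theta$, the signal point of layer $0$ has reach close to $19$ or $21$, and layer $1$ tests it at $p/\kappa\approx20.16$. The trajectory $0,0,0,1,1,1,\dots$ gives a family with $12$ vertices and cycle length $6$.
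\end{example}

\section*{Universality of the converter}

We begin with the embedding theorem. One step of the given system corresponds to exactly one conversion, and the system need not be invertible.

\begin{theorem}\label{thm:embedding}
Let $X$ be a nonempty finite set and let $\varphi:X\to X$ be any map. There are pairwise distinct anchored families $\Psi(x)$, $x\in X$, such that
$$F(\Psi(x))=\Psi(\varphi(x))\qquad\text{for all }x\in X .$$
\end{theorem}
\begin{proof}
Enlarge $X$ by one new fixed point of $\varphi$. Then $\varphi^3$ is not constant. Take $X$ as the set of nodes, with an arc $(a,b)$ whenever $b\neq\varphi^3(a)$. Every node has an incoming and an outgoing arc.

Let $y^x\in\{0,1\}^X$ be the vector whose only zero is at $x$. Then $f(y^x)=y^{\varphi^3(x)}$, so $(y^{\varphi^t(x)})_{t\ge0}$ is a trajectory. Let $\beta^x$ be its state \eqref{eq:states} at time $0$, so that $\Lambda(\beta^x)=\beta^{\varphi(x)}$. Define $\Psi(x)=F(\Omega)$, where $\Omega$ is any family encoding $\beta^x$. This is well defined by Lemmas~\ref{lem:initial} and~\ref{lem:determined}. By Proposition~\ref{prop:step}, $\Psi(x)$ encodes $\beta^{\varphi(x)}$, and hence $F(\Psi(x))=\Psi(\varphi(x))$.

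It remains to recover $x$ from $\Psi(x)$. In $\beta^x$, the points of layer $0$ with bit $1$ are exactly those of the arcs leaving $x$. Choose such an arc $(x,b)$, and a point of layer $1$ that belongs to an arc leaving $b$. The blocker of this point in $\Psi(x)$ is a signal point. So some signal point of layer $0$ is a blocker in $\Psi(x)$. By Proposition~\ref{prop:step}, every such blocker belongs to an arc leaving $x$. Since a family determines its blockers, $\Psi(x)$ determines $x$.
\end{proof}

For the quantitative results we pass from circuits to networks. Our circuits have NOT gates, and AND and OR gates with any positive number of inputs. The size counts inputs, outputs and wires. The proof uses the standard device of carrying every value together with its negation, as in \cite{Goldschlager}.

\begin{lemma}\label{lem:circuit}
Let $g:\{0,1\}^s\to\{0,1\}^s$ be computed by a circuit of size $H$ and depth at most $D$, where $D\ge1$, and put $m=6D$. Let $(\xi_t)_{t\ge0}$ satisfy $\xi_{t+m}=g(\xi_t)$. Then there is a trajectory $(y_t)$ of a network with $O(DH)$ arcs such that $y_t$ is a function of $(\xi_t,\dots,\xi_{t+m})$ and $\xi_{t+m}$ is a function of $y_t$, neither function depending on $t$. The network and $y_0,y_1,y_2$ can be computed from the circuit and $\xi_0,\dots,\xi_{m-1}$ in time polynomial in $D$ and $H$.
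\end{lemma}
\begin{proof}
Insert copying gates, that is, AND gates with one input, so that every wire joins consecutive levels and level $D$ consists of the outputs. The size becomes $O(DH)$. Represent each value $c$ by two nodes, holding $c$ and $\neg c$. A gate $c=c_1\wedge\dots\wedge c_l$ is then computed by two levels of NAND nodes:
$$c=\NAND\big(\NAND(c_1,\dots,c_l)\big),\qquad \neg c=\NAND\big(\NAND(\neg c_1),\dots,\NAND(\neg c_l)\big).$$
OR and NOT gates are obtained from this by exchanging the two nodes of suitable pairs. We now have levels $0,\dots,2D$. Identifying level $2D$ with level $0$ produces a network.

On level $l\in\{0,\dots,2D-1\}$, let $y_t$ consist of the values computed there from the input $\xi_{t+m-3l}$. The relation $y_{t+3}=f(y_t)$ holds on each level $l\ge1$ by construction. It holds on level $0$ because $g(\xi_{t+3})=\xi_{t+3+m}$. Level $0$ of $y_t$ displays $\xi_{t+m}$.
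\end{proof}

In particular, $(y_t)$ and $(\xi_t)$ have the same least eventual period. To produce a prescribed period with a small circuit, we use the classical idea of shortening the cycle of a maximal linear shift register \cite{Golomb}.

\begin{theorem}\label{thm:periods}
The following planar families exist.
\begin{itemize}
\item[(1)] For every integer $\ell\ge1$, a family with $O(1+\log\ell)$ vertices and cycle length exactly $\ell$.
\item[(2)] For every integer $s\ge3$, a family with $O(s)$ vertices and cycle length $1$ whose iterates satisfy $\Omega_{t+1}\neq\Omega_t$ for all $t<2^s$.
\end{itemize}
They can be chosen to be anchored, and to keep these properties of the iterates under all sufficiently small perturbations of the vertex set.
\end{theorem}
\begin{proof}
Let $\alpha$ generate the multiplicative group of the field with $2^s$ elements. Identify the field with $\{0,1\}^s$ through the basis $1,\alpha,\dots,\alpha^{s-1}$. For field elements $\eta$ and $\zeta$, define
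$$g_{\eta,\zeta}(\xi)=\begin{cases}\zeta&\text{if }\xi=\eta,\\ \alpha\xi&\text{otherwise.}\end{cases}$$
Each bit of $\alpha\xi$ is a sum modulo $2$ of one or two bits of $\xi$. The test $\xi=\eta$ is one conjunction of $s$ literals, and its result is added to the bits in which $\zeta$ and $\alpha\eta$ differ. So $g_{\eta,\zeta}$ has a circuit of size $O(s)$ and depth at most an absolute constant $D$. Put $m=6D$.

(1) Let $s=\lceil\log_2(\ell+1)\rceil$, $\delta=\gcd(m,\ell)$ and $\ell'=\ell/\delta$. Every integer $t$ satisfies
$$t\equiv c+jm\pmod\ell$$
for a unique pair $(c,j)$ with $0\le c<\delta$ and $0\le j<\ell'$. Put $\xi_t=(c,\alpha^j)$, with $c$ written in binary. Since $\ell'\le2^s-1$, distinct residues of $t$ give distinct values, so $(\xi_t)$ has least period $\ell$. Moreover, $\xi_{t+m}=g(\xi_t)$, where $g$ copies the first component and applies $g_{\eta,1}$, with $\eta=\alpha^{\ell'-1}$, to the second. As $\delta\le m$, this map has a circuit of size $O(s)$ and depth at most $D$. Now apply Lemma~\ref{lem:circuit} and Theorem~\ref{thm:simulation}.

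(2) Take $g=g_{\eta,\eta}$ with $\eta=\alpha^{2^s-2}$, and $\xi_t=g^{\lfloor t/m\rfloor}(1)$. This sequence becomes constant at time $m(2^s-2)$ and no earlier. Lemma~\ref{lem:circuit} and Theorem~\ref{thm:simulation} give a family with cycle length $1$. If $\Omega_{t+1}=\Omega_t$, then the sequence $\xi$ is constant from time $t+3+m$. Hence $t\ge m(2^s-3)-3\ge2^s$.

The statement about perturbations follows from Theorem~\ref{thm:simulation}(2).
\end{proof}

Together with Lemma~\ref{lem:upper}, this shows that for large $N$ the greatest cycle length of a planar family with at most $N$ vertices lies between $2^{cN}$ and $2^{2N^3}$, for an absolute constant $c>0$. We now turn to the problem raised in \cite{VADU}.

\begin{theorem}\label{thm:pspace}
Given a family $\Omega_0$ of polygons with vertices in $\mathbb{Z}^2$, it is PSPACE-complete to decide whether $L(\Omega_0)\le2$. This remains true if each polygon has at most four vertices, no three vertices of the family are collinear, and the coordinates are written in unary.
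\end{theorem}
\begin{proof}
The problem is in PSPACE by Lemma~\ref{lem:upper}. Take a language in PSPACE and a deterministic machine that decides it in polynomial space. Given an input word, we can construct in polynomial time a circuit that maps each configuration of the machine to the next one, with halting configurations fixed (see, for example, \cite{AroraBarak}). Add a counter modulo $4$, which is increased by one if the configuration is rejecting and is otherwise unchanged.

Let $g$ be the resulting map, $D$ the depth of its circuit and $m=6D$. Let $\xi_0$ be the initial configuration with counter $0$, and put $\xi_t=g^{\lfloor t/m\rfloor}(\xi_0)$. If the word is accepted, $(\xi_t)$ is eventually constant. If it is rejected, $(\xi_t)$ takes four different values infinitely often.

Lemma~\ref{lem:circuit} and Theorem~\ref{thm:simulation} produce in polynomial time a family of the stated form, with polynomially bounded coordinates. It has $L(\Omega_0)=1$ in the first case and $L(\Omega_0)\ge4$ in the second.
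\end{proof}

\emph{Note}: Our families have the same iterates when the plane is placed in $\mathbb{R}^n$ with $n>2$. Indeed, a direction orthogonal to the plane only produces $\Delta$, which already belongs to $F(\Omega)$. On the line one always has $\Omega_3=\Omega_1$ \cite[Proposition~1.1]{DaniilidisPetitjean}. So the possible cycle lengths are $1$ and $2$ in dimension one, and all positive integers in every higher dimension.

These results show that repeated conversion cannot serve as a general method for selecting a stable dual pair of exhausters, even for a function of two variables with three linear pieces. Our construction uses the median through Lemma~\ref{lem:formula}. We do not know whether every piecewise linear positively homogeneous function of two variables has finite exhausters with arbitrarily long cycles.

\begin{thebibliography}{99}

\bibitem{AroraBarak}
S.~Arora and B.~Barak.
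\newblock \emph{Computational Complexity: A Modern Approach}.
\newblock Cambridge University Press, 2009.

\bibitem{VADU}
H.~T. Bui, S.~B. Lindstrom and V.~Roshchina.
\newblock VADU 2018 open problem session.
\newblock arXiv:1806.01163, 2018.

\bibitem{DaniilidisPetitjean}
A.~Daniilidis and C.~Petitjean.
\newblock A partial answer to the Demyanov--Ryabova conjecture.
\newblock \emph{Set-Valued Var. Anal.}, 26(1):143--157, 2018. arXiv:1702.00168.

\bibitem{Demyanov}
V.~F. Demyanov.
\newblock Exhausters of a positively homogeneous function.
\newblock \emph{Optimization}, 45(1--4):13--29, 1999.

\bibitem{DemyanovNewTools}
V.~F. Demyanov.
\newblock Exhausters and convexificators---new tools in nonsmooth analysis.
\newblock In \emph{Quasidifferentiability and Related Topics}, pages 85--137. Kluwer, Dordrecht, 2000.

\bibitem{DemyanovRyabova}
V.~F. Demyanov and J.~A. Ryabova.
\newblock Exhausters, coexhausters and converters in nonsmooth analysis.
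\newblock \emph{Discrete Contin. Dyn. Syst.}, 31(4):1273--1292, 2011.

\bibitem{Goldschlager}
L.~M. Goldschlager.
\newblock The monotone and planar circuit value problems are log space complete for P.
\newblock \emph{SIGACT News}, 9(2):25--29, 1977.

\bibitem{Golomb}
S.~W. Golomb.
\newblock \emph{Shift Register Sequences}.
\newblock Holden-Day, San Francisco, 1967.

\bibitem{Roshchina}
V.~Roshchina.
\newblock The Demyanov--Ryabova conjecture is false.
\newblock arXiv:1803.05614, 2018.

\bibitem{Sang}
T.~Sang.
\newblock On the conjecture by Demyanov--Ryabova in converting finite exhausters.
\newblock \emph{J. Optim. Theory Appl.}, 174(3):712--727, 2017. arXiv:1601.06382.

\end{thebibliography}

\end{document}
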